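\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[algoruled]{algorithm2e}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{counterexample}{Counterexample}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\eps}{\epsilon}

\title{Instance-Dependent Rates for Group DRO:\\ On the Price of Adapting to Gaps and Variances Together}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex group distributionally robust optimization (DRO) with $m$ groups needs about $m/\eps^2$ samples in the worst case.
Yet a group should be cheaper if, at the optimum, its risk has a large \emph{gap} $s$ to the worst group or its loss has a small \emph{variance} $\sigma^2$: checking such a group takes about $\sigma^2/s^2+1/s$ samples.
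We determine, up to logarithmic factors, which sample bounds of the form $\sum_g c(s_g,\sigma_g)$ can be attained when gaps and variances are unknown.
A bound is attainable exactly when the \emph{convex envelope} of $c$ dominates the cost of checking.
The cost of checking itself is not attainable, and the optimal overhead on it is $\tilde\Theta(\eps^{-1/3})$.
The overhead disappears if the second moment of the $\sigma_g$ across groups is replaced by the third, and no smaller moment suffices.
Our upper bounds come from a one-pass stochastic gradient algorithm, do not depend on the dimension, and need only convex, Lipschitz and bounded losses.
\end{abstract}

\section{Introduction}\label{sec:intro}

Group DRO trains a model to minimize the largest of $m$ group risks.
For convex, Lipschitz losses in $[0,1]$, Proposition~2 of \citet{sagawa} shows that a stochastic gradient method reaches error $\eps$ after $O(m^2(B^2+\log m)/\eps^2)$ samples, where $B$ is the Lipschitz constant times the radius of the model family.
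Later work reduced this to $O((B^2+m\log m)/\eps^2)$, which is optimal in the worst case up to the logarithm \citep{haghtalab,soma}.

These bounds charge every group $1/\eps^2$ samples.
However, suppose that we were handed an optimal model and only had to check that no group exceeds the optimal value by more than $\eps$.
By Bernstein's inequality, a group with gap $s_g\ge\eps$ and loss variance $\sigma_g^2$ would need about $\sigma_g^2/s_g^2+1/s_g$ samples.
In best-arm identification, the sum of these costs can be attained without knowing any gap or variance \citep{lu}.
For group DRO, the closest result is that of \citet{nguyen}.
It exploits gaps but not variances, and it requires gaps at every model in the family.

We study how well an algorithm can adapt to both quantities, measured only at the optimum.
Consider the complexities
\begin{align}\label{eq:Mp}
 M_p := \Bigl(\sum_g \frac{1}{s_g^2}\Bigr)^{1-2/p}\Bigl(\sum_g \frac{\sigma_g^p}{s_g^2}\Bigr)^{2/p}+\sum_g\frac1{s_g},\qquad p\ge2 .
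\end{align}
They are nondecreasing in $p$ and never exceed $m/\eps^2$, and $M_2$ is the total cost of checking.
We show that $\tilde O((1+B^2)/\eps^2+M_3)$ samples suffice on every instance.
In contrast, for $2\le p<3$, every algorithm must sometimes exceed $M_p$ by a factor of order $\eps^{-(1-p/3)}$, and this exponent is exact.

Both facts follow from a general characterization.
For any monotone per-group cost $c(s,\sigma)$, we identify the best possible overhead on $\sum_g c(s_g,\sigma_g)$.
Up to logarithms, it is the largest ratio between the cost of checking and the convex envelope of $c$.
Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:alg} gives an algorithm that matches it for every $c$.

\section{Setup}\label{sec:setup}

We keep the assumptions of \citet[Proposition~2]{sagawa} and rescale the loss so that its bound is $B_\ell=1$.
The model family $\Theta\subseteq\mathbb R^d$ is closed and convex, with $\|\theta\|_2\le B_\Theta$ on $\Theta$.
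For each data point $z$, the loss $\ell(\cdot;z):\Theta\to[0,1]$ is convex, with subgradients $\nabla\ell$ of norm at most $B_\nabla$.
Let $B:=B_\Theta B_\nabla$.
Given group distributions $P_1,\dots,P_m$, define
\[
 R_g(\theta):=\E_{z\sim P_g}[\ell(\theta;z)],\qquad \sR(\theta):=\max_g R_g(\theta),\qquad \sR^*:=\min_{\theta\in\Theta}\sR(\theta).
\]
An algorithm with budget $T$ draws at most $T$ samples, each from a group that it chooses adaptively.
Its output $\hat\theta\in\Theta$ is \emph{$\eps$-optimal} if $\sR(\hat\theta)\le\sR^*+\eps$.
The notation $\tilde O$ hides powers of $\log(mT/(\eps\delta))$, where $\delta$ is the failure probability.

\subsection{Gaps, variances and prices}

Let $\bar s:=1/20$, fix $\eps\in(0,\bar s]$, and put $\sS:=[\eps,\bar s]$.
Fix any minimizer $\theta^*$ of $\sR$.
The \emph{gap} $s_g$ is $\sR^*-R_g(\theta^*)$ clipped to the interval $\sS$, and $\sigma_g\in[0,1/2]$ is the standard deviation of $\ell(\theta^*;z)$ under $P_g$.
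The algorithm knows neither.
We assume nothing about gaps or variances at other models.

A \emph{price} is a continuous function $c:\sS\times[0,1/2]\to(0,\infty)$ that is nonincreasing in $s$ and nondecreasing in $\sigma$.
It may depend on $\eps$.
The total price of an instance and the \emph{verification price} are
\[
 H_c:=\sum_{g=1}^m c(s_g,\sigma_g),\qquad c_0(s,\sigma):=\frac{\sigma^2}{s^2}+\frac1s .
\]
We ask by what factor the budget must exceed $H_c$.
The answer will be the \emph{overhead}
\begin{align}\label{eq:rho}
 \rho(c):=\max_{\substack{\eps\le w\le s\le\bar s\\ 0\le\sigma\le1/2}}\ \frac{c_0(s,\sigma)}{c(w,0)+(w/s)\,c(s,\sigma)} .
\end{align}

\section{Comparison between learning and verification}\label{sec:lower}

\subsection{Finding a good model is harder than checking one}

A model can be cheap to verify and still be hidden among many similar models, each of which is costly to rule out.

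\begin{counterexample}
Let $s=\eps^{2/3}$ and $J\approx s/\eps$, and let $\Theta$ consist of the mixtures of $J$ base models.
One group has constant loss $1/2$, and the others form $J$ blocks of size $k$.
Under base model $j$, the groups outside block $j$ have the deterministic loss $1/2-\eps$.
The groups inside block $j$ have variance of order one and risk $1/2-s$, except that every block but one hides a group with risk $1/2+4s$.
Verifying the one good base model costs about $k/s^2+Jk/\eps\approx k\eps^{-4/3}$.
Finding it costs about $Jk/s^2\approx k\eps^{-5/3}$.
\end{counterexample}

With many more base models, their uniform mixture would dilute every hidden violation to below $\eps$.
This limit on $J$ produces the weight $w/s$ in \eqref{eq:rho}.
The same construction applies to every price (proof in Appendix~\ref{app:lower}):

\begin{theorem}\label{thm:lower}
Let $c$ be a price and let $m\ge\max\{1/\eps,\ c(\eps,0)/c(\bar s,0)\}$.
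There are a number $H$ and a finite family of instances with $m$ groups, affine losses, $B\le1$ and $H_c\le H$, with the following property.
Every algorithm with budget $T\le10^{-6}\rho(c)H$ fails to be $\eps$-optimal with probability at least $1/4$ on some member of the family.
\end{theorem}

The algorithm may store and reuse its samples and may spend unlimited computation.
Taking $w=s=\bar s$ and $\sigma=0$ in \eqref{eq:rho} shows that $\rho(c)H\ge10m$.
The lower bound therefore cannot be absorbed into an additive term that is independent of $m$.

\subsection{The overhead measures non-convexity}

Let $\check c$ be the convex envelope of $c$, that is, the largest convex function below $c$ on $\sS\times[0,1/2]$.
It gives a simple reading of \eqref{eq:rho} (proof in Appendix~\ref{app:convex}):

\begin{proposition}\label{prop:convex}
Every price satisfies $\frac14\rho(c)\le\sup_{s,\sigma}c_0(s,\sigma)/\check c(s,\sigma)\le6\rho(c)$.
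In particular, every convex price $c\ge c_0$ has $\rho(c)\le4$.
\end{proposition}

The function $\sigma^2/s^2$ is not convex, whereas $\sigma^{j+1}/s^{j}$ is convex for $j\ge1$.
Examples of convex prices above $c_0$ are thus
\begin{align}\label{eq:examples}
 \frac1{s^2},\qquad \frac{\sigma^2}{\eps s}+\frac1s,\qquad \frac{\sigma^4}{s^3}+\frac2s,\qquad
 c^{(b)}(s,\sigma):=\frac{b^2+\sigma^3/b}{s^2}+\frac1s\quad(b>0).
\end{align}
The last of these is within a factor of two of $c_0$ when the guess $b$ equals $\sigma$.

\section{Algorithm}\label{sec:alg}

We now match Theorem~\ref{thm:lower}.
Replacing $c$ by $\rho(c)c$ makes the overhead equal to one and leaves $\rho(c)H_c$ unchanged.
We use this normalization in the algorithm and write $f(w):=c(w,0)$.
Given $T$ and $\delta$, set
\[
 L:=\Bigl\lceil2\log\frac{mT}{\eps\delta}\Bigr\rceil+20,\quad
 K:=\Bigl\lceil\log_2\frac4\eps\Bigr\rceil,\quad
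 N:=\Bigl\lfloor\frac{T}{1200L^3}\Bigr\rfloor,\quad
 D:=\frac{N}{1280L},\quad
 \eta:=\frac{\eps B_\Theta}{2B_\nabla\sqrt N}.
\]
If $D<8/\eps^2$, we return an arbitrary model together with the trivial risk bound $\hat v=1$.

\paragraph{One epoch.}
Algorithm~\ref{alg:epoch} receives a target level $v$ and a tolerance $w_g$ for each group.
It seeks a model $\bar\theta$ and new tolerances $w'$ such that
\begin{align}\label{eq:goal}
 R_g(\bar\theta)\le v+\frac{w_g-2w_g'}{640}\qquad\text{for all }g .
\end{align}
An epoch may thus err by an amount proportional to $w_g$, but it must leave a margin that covers the error of the next epoch twice over.
The new tolerances must also be affordable, in the sense that $\sum_gf(w'_g)\le D$.

As in \citet{sagawa}, gradient steps on $\theta$ alternate with multiplicative updates of group weights $q$.
There are three additions.
First, each group learns a scale $\lambda_g$ that is small when its losses are noisy, and it is sampled (``audited'') at a rate proportional to $1/\lambda_g$.
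Second, gradients are tilted by the factor $1+\lambda_g(\ell-v)$.
This lets the analysis trade the variance at the current model for the variance at $\theta^*$.
Third, each group sets aside a margin $a_g$ in every round.
The margin is added to its working tolerance $W_g$, which lowers its audit rate.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{One epoch ($\Pi$ is the Euclidean projection onto $\Theta$)}\label{alg:epoch}
\KwIn{Level $v\in[0,1]$; tolerances $w\in\sS^m$}
$\theta\gets\Pi(0)$; for all $g$: $\omega_g\gets0$, $W_g\gets w_g$, $y_g\gets\eps^2/4$\;
\For{$t=1,\dots,N$}{
 For all $g$: $\omega_g\gets\omega_g+1/(mN)$\;
 \For{$g=1,\dots,m$}{
  $q_g\gets\omega_g/(1+\sum_h\omega_h)$; \ $n_g\gets f(w_g)+Nq_g$ \tcp*{Weight}
  $y_g\gets\min\{1,\,y_g+q_g/(32n_g)\}$; \ $\lambda_g\gets\sqrt{y_g}$ \tcp*{Scale}
  $u_g\gets\argmin_{u\in\sS}\{Nq_gu/W_g+1280f(u)\}$; \ $a_g\gets u_g+1/(\lambda_gn_g)$ \tcp*{Margin}
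 }
 \For{$g=1,\dots,m$}{
  With probability $4/(D\lambda_gW_g)$, draw $z\sim P_g$ and set $X_g\gets\ell(\theta;z)-v$; otherwise $X_g\gets0$\;
  $\omega_g\gets\omega_g\exp\bigl(a_g/(128DW_g)\bigr)\big/(1-\lambda_gX_g/4)$ \tcp*{Audit}
 }
 Pick group $g$ with probability $q_g$, and no group with probability $1-\sum_gq_g$\;
 \If{a group $g$ was picked}{
  Draw a fresh $z\sim P_g$ and set $x\gets\ell(\theta;z)-v$\;
  $\theta\gets\Pi\bigl(\theta-\eta\,(1+\lambda_gx)\nabla\ell(\theta;z)/W_g\bigr)$ \tcp*{Tilted step}
  $y_g\gets\max\{\eps^2/4,\ y_g(1-x^2/2)\}$\;
 }
 For all $g$: $W_g\gets W_g+a_g/N$\;
}
\end{algorithm}

We attach a subscript $t$ to the values in force when the samples of round $t$ are drawn.
Let $\Phi_t$ be the value of $1+\sum_g\omega_g$ at the end of round $t$, with $\Phi_0=1$.
An epoch is aborted if it would use more than $300NL$ samples.
It is \emph{accepted} if it is not aborted and
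\begin{align}\label{eq:Z}
 Z:=D\log\Phi_N+\frac1{64}\sum_{t,g}\frac{q_{t,g}a_{t,g}}{W_{t,g}}+\frac{40}N\sum_{t,g}f(u_{t,g})\ \le\ 20D .
\end{align}
It then outputs $\bar\theta:=\frac1N\sum_t\theta_t$ and $w'_g:=\min\{\bar s,\frac2N\sum_tu_{t,g}\}$.

\paragraph{The full method.}
To \emph{test} a level $v$, we start from $w=(\bar s,\dots,\bar s)$ and run at most $4L$ epochs, replacing $w$ by $w'$ after each accepted epoch.
The test succeeds as soon as $K$ epochs have been accepted.
It then returns the average of their models, with weight proportional to $2^k$ on the $k$-th.

We run $K$ steps of bisection on $v\in[0,1]$, lowering the upper endpoint after a success and raising the lower endpoint after a failure.
The output $\hat\theta$ is the model of the last successful test, or an arbitrary model if there is none.
We also output $\hat v$, the final upper endpoint plus $\eps/4$.
The method has the following guarantee (proof in Appendix~\ref{app:upper}):

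\begin{theorem}\label{thm:upper}
Let $c$ be any price and let $\delta\in(0,1)$.
The method draws at most $T$ samples and evaluates one loss and at most one subgradient on each.
With probability at least $1-\delta$, we have $\sR(\hat\theta)\le\hat v$, and moreover $\hat v\le\sR^*+\eps$ provided that
\begin{align}\label{eq:budget}
 T\ \ge\ CL^4\Bigl(\frac{1+LB^2}{\eps^2}+\rho(c)\sum_{g=1}^mc(s_g,\sigma_g)\Bigr),
\end{align}
where $C$ is a universal constant.
\end{theorem}

Choosing $\delta=\eps$ bounds the expected error by $2\eps$.
Since $\hat v$ is a valid bound whether or not \eqref{eq:budget} holds, we can also run several prices and keep the model with the smallest $\hat v$.
This gives the results announced in Section~\ref{sec:intro} (proof in Appendix~\ref{app:cor}):

\begin{corollary}\label{cor:third}
(a) There is an algorithm, needing no information about gaps or variances, that is $\eps$-optimal with probability $1-\delta$ once its budget reaches $\tilde O((1+B^2)/\eps^2+M_3)$.

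(b) For $p\in[2,3]$, every instance has $M_3\le2\eps^{-(1-p/3)}M_p$.

(c) For $p\in[2,3]$, $\eps\le1/400$ and $m\ge\eps^{-2}$, there is $H\ge\eps^{-2}$ such that succeeding with probability above $3/4$ on all instances with $B\le1$ and $M_p\le H$ requires $T=\Omega(\eps^{-(1-p/3)}H)$.
\end{corollary}

For example, suppose that all variances are at most $\sqrt\eps$ and that all but $O(1)$ gaps are at least $\sqrt\eps$.
Then part (a) needs $\tilde O((1+B^2)/\eps^2+m/\sqrt\eps)$ samples, against $\tilde O((B^2+m)/\eps^2)$ for the worst-case bound.

\section{Related work}

\paragraph{Worst-case rates.}
The analysis of \citet{sagawa} applies the stochastic mirror descent bounds of \citet{nemirovski}.
\citet{carmon}, \citet{haghtalab}, \citet{soma} and \citet{zhang} bring the dependence on the number of groups down to $m\log m$, and \citet{soma} prove an $\Omega((B^2+m)/\eps^2)$ lower bound.
Recent work still reports $m\log m/\eps^2$ as the best known rate \citep{bai}.
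Since $M_3\le m/\eps^2$, Corollary~\ref{cor:third} recovers these upper bounds up to logarithmic factors.

\paragraph{Instance-dependent rates.}
\citet{nguyen} assume that at every $\theta$, some set of at most $m_0$ groups has risks at least $\gamma$ above all the others.
They obtain $\tilde O((B^2+m_0)/\eps^2)$ samples plus either $\tilde O(md/\gamma^2)$ or $\tilde O(mB\sqrt{B^2+m_0}/(\gamma^3\eps))$, and they also study adaptation to $\gamma$.
If their condition holds merely at $\theta^*$ and all $\sigma_g\le\sigma$, then
\[
 M_3=O\bigl(m_0(\sigma^2/\eps^2+1/\eps)+m(\sigma^2/\gamma^2+1/\gamma)\bigr).
\]
\citet{hanashiro} give gap-dependent bounds for finite model families, including variance terms for fixed allocations, and \citet{maiti} give instance-dependent bounds for matrix games.
We know of no earlier characterization of the attainable bounds, nor of a polynomial cost for adapting to gaps and variances together.

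\paragraph{Techniques.}
Several of our ingredients are borrowed.
The audits are tests by betting \citep{waudby}, with a fixed-share term that controls all suffixes of the run \citep{herbster}.
Sampling noisier strata more often goes back to \citet{neyman}.
The tilted gradient is an online form of variance regularization \citep{maurer,namkoong}.
\citet{zhang} rescale groups to give them different accuracies, \citet{rouyer} sample from one distribution while weighting by another, and charging regret to the gaps of the comparator is the self-bounding argument used by \citet{zimmert}.
Our lower bound plants one raised group per block, as \citet{soma} do for a single block, and uses the standard change of measure for bandits \citep{kaufmann}.

\section{Discussion}

We showed that convexity of the price decides which bounds in terms of gaps and variances are attainable in convex group DRO.
In particular, learning can be harder than verification by a factor of $\eps^{-1/3}$.
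Beyond the additive term $(1+B^2)/\eps^2$ and logarithmic factors, it is never harder than that.

Our constants and logarithmic factors are large, so on instances where all gaps vanish and all variances are of order one, the existing worst-case algorithms remain preferable.
The characterization concerns bounds that add up a function of each group's gap and variance.
It does not exclude gains from further structure, such as low dimension.
Sharpening the logarithms and treating non-convex losses are left open.

\begin{thebibliography}{99}\small
\bibitem[Bai et~al.(2026)]{bai} H.~Bai, J.~Sun, Q.~Cheng, Y.~Wan, and L.~Zhang. Group distributionally robust optimization over decentralized networks. arXiv:2610.29261, 2026.
\bibitem[Carmon and Hausler(2022)]{carmon} Y.~Carmon and D.~Hausler. Distributionally robust optimization via ball oracle acceleration. \emph{NeurIPS}, 2022.
\bibitem[Haghtalab et~al.(2022)]{haghtalab} N.~Haghtalab, M.~I. Jordan, and E.~Zhao. On-demand sampling: Learning optimally from multiple distributions. \emph{NeurIPS}, 2022. arXiv:2210.12529.
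\bibitem[Hanashiro and Jaillet(2023)]{hanashiro} R.~Hanashiro and P.~Jaillet. Distribution-dependent rates for multi-distribution learning. arXiv:2312.13130, 2023.
\bibitem[Herbster and Warmuth(1998)]{herbster} M.~Herbster and M.~K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32, 1998.
\bibitem[Kaufmann et~al.(2016)]{kaufmann} E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 17, 2016.
\bibitem[Lu et~al.(2021)]{lu} P.~Lu, C.~Tao, and X.~Zhang. Variance-dependent best arm identification. \emph{UAI}, 2021.
\bibitem[Maiti et~al.(2023)]{maiti} A.~Maiti, K.~Jamieson, and L.~J. Ratliff. Instance-dependent sample complexity bounds for zero-sum matrix games. arXiv:2303.10565, 2023.
\bibitem[Maurer and Pontil(2009)]{maurer} A.~Maurer and M.~Pontil. Empirical Bernstein bounds and sample variance penalization. \emph{COLT}, 2009.
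\bibitem[Namkoong and Duchi(2017)]{namkoong} H.~Namkoong and J.~C. Duchi. Variance-based regularization with convex objectives. \emph{NeurIPS}, 2017.
\bibitem[Nemirovski et~al.(2009)]{nemirovski} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.}, 19, 2009.
\bibitem[Neyman(1934)]{neyman} J.~Neyman. On the two different aspects of the representative method. \emph{J. Royal Statistical Society}, 97, 1934.
\bibitem[Nguyen et~al.(2024)]{nguyen} Q.~Nguyen, N.~A. Mehta, and C.~Guzm\'an. Beyond minimax rates in group distributionally robust optimization via a novel notion of sparsity. arXiv:2410.00690, 2024.
\bibitem[Rouyer and Seldin(2020)]{rouyer} C.~Rouyer and Y.~Seldin. Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. \emph{COLT}, 2020.
\bibitem[Sagawa et~al.(2020)]{sagawa} S.~Sagawa, P.~W. Koh, T.~B. Hashimoto, and P.~Liang. Distributionally robust neural networks for group shifts: On the importance of regularization for worst-case generalization. \emph{ICLR}, 2020. arXiv:1911.08731.
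\bibitem[Soma et~al.(2022)]{soma} T.~Soma, K.~Gatmiry, S.~Gupta, and S.~Jegelka. Near-optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669, 2022.
\bibitem[Waudby-Smith and Ramdas(2024)]{waudby} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{J. Royal Statistical Society B}, 86, 2024.
\bibitem[Zhang et~al.(2023)]{zhang} L.~Zhang, H.~Bai, P.~Zhao, T.~Yang, and Z.-H. Zhou. Stochastic approximation approaches to group distributionally robust optimization and beyond. arXiv:2302.09267, 2023.
\bibitem[Zimmert and Seldin(2021)]{zimmert} J.~Zimmert and Y.~Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{JMLR}, 22, 2021.
\bibitem[Zinkevich(2003)]{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

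\appendix
\section{Proofs}

\subsection{Lower bound for every price}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $(w,s,\sigma)$ attain the maximum in \eqref{eq:rho}, and set
\[
 H:=2m\bigl[c(w,0)+(w/s)c(s,\sigma)\bigr],\qquad \kappa:=220/c_0(s,\sigma).
\]
Then $\rho(c)H=2m\,c_0(s,\sigma)=440m/\kappa$.

\emph{Two noise distributions.}
We construct laws $Q_-$ and $Q_+$ on $[-\frac12,\frac12]$ such that $Q_-$ has mean $-s$ and standard deviation at most $\sigma$, $Q_+$ has mean at least $4s$, and $\mathrm{KL}(Q_-\|Q_+)\le\kappa$.

If $\sigma^2<10s$, let $Q_-$ be the point mass at $-s$, and let $Q_+$ move mass $10s\le\frac12$ from $-s$ to $\frac12$.
The divergence is $-\log(1-10s)\le20s$, and $c_0(s,\sigma)\le11/s$.

If $\sigma^2\ge10s$, let both laws be supported on $-s\pm\sigma/2$.
The upper point has probability $\frac12$ under $Q_-$ and $(1+\beta)/2$ under $Q_+$, where $\beta:=10s/\sigma$ satisfies $\beta^2\le10s\le\frac12$.
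The divergence is $-\frac12\log(1-\beta^2)\le100s^2/\sigma^2$, and $c_0(s,\sigma)\le1.1\sigma^2/s^2$.

\emph{The instances.}
Let $J:=\lfloor s/w\rfloor+1$ and $k:=\lfloor(m-1)/J\rfloor$.
Then $2\le J\le1/(10\eps)\le m/10$, so $Jk\ge m/2$.
Also $k\le mw/s$.
Let $\Theta$ be the probability simplex in $\mathbb R^J$.
For $j\le J$ and $i\le k$, a sample from group $(j,i)$ is a pair $(j,\xi)$ with loss
\[
 \ell(\theta;(j,\xi))=\tfrac12-w(1-\theta_j)+\theta_j\xi .
\]
This loss is affine and $1$-Lipschitz, with values in $[0,1]$.
One further group, the anchor, has constant loss $\frac12$.
Any remaining groups have constant loss $0$.
An instance is indexed by $j^*\le J$ and $\mathbf i=(i_1,\dots,i_J)\in\{1,\dots,k\}^J$.
The groups $(j,i_j)$ with $j\ne j^*$ have $\xi\sim Q_+$, and all other groups $(j,i)$ have $\xi\sim Q_-$.

At the vertex $\theta^*=e_{j^*}$, the groups in block $j^*$ have risk $\frac12-s$ and standard deviation at most $\sigma$.
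The groups in the other blocks have the deterministic loss $\frac12-w$.
Because of the anchor, $\theta^*$ is optimal and $\sR^*=\frac12$.
Hence
\[
 H_c\le k\,c(s,\sigma)+m\,c(w,0)+c(\eps,0)\le H,
\]
where we used $c(\eps,0)\le m\,c(\bar s,0)\le m\,c(w,0)$.

If $\hat\theta$ is $\eps$-optimal, then for each $j\ne j^*$ the group $(j,i_j)$ forces $\hat\theta_j(w+4s)\le w+\eps\le2w$, so $\hat\theta_j<w/(2s)$.
Since $J-1\le s/w$, we get $\hat\theta_{j^*}>\frac12$.
The index $\hat\jmath$ of a largest coordinate of $\hat\theta$ must then equal $j^*$.

\emph{Change of measure.}
Draw $\mathbf i$ uniformly.
Let $\Pb_j$ be the law of the run when $j^*=j$, and let $\Pb_0$ be its law when all $J$ groups $(j,i_j)$ use $Q_+$.
Let $T_j$ be the number of samples drawn from block $j$.
Put $U:=k/(32\kappa)$ and $A_j:=\{\hat\jmath\ne j,\ T_j\le U\}$.

The event $A_j$ is determined by the transcript stopped just before $T_j$ would exceed $U$.
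Given $\mathbf i$, the chain rule bounds the divergence of its law under $\Pb_j$ from its law under $\Pb_0$ by $\kappa$ times the $\Pb_j$-expected number of samples from $(j,i_j)$ in that transcript.
Under $\Pb_j$ the transcript is independent of $i_j$, so this bound averages to at most $\kappa U/k=1/32$.
Joint convexity of the divergence and Pinsker's inequality give $\Pb_j(A_j)\ge\Pb_0(A_j)-\frac18$.
At most $T/U$ blocks can have $T_j>U$.
Therefore
\[
 \frac1J\sum_j\Pb_j(\hat\jmath\ne j)\ \ge\ 1-\frac1J-\frac T{JU}-\frac18\ \ge\ \frac14
\]
whenever $T\le JU/8$.
Finally, $JU/8\ge m/(512\kappa)\ge10^{-6}\rho(c)H$.
\end{proof}

\begin{remark}
The lower bound does not rely on ties between minimizers.
Let the anchor return the loss $1-\theta_{j^*}/2$ with an arbitrarily small probability $\iota$.
Then $e_{j^*}$ is the unique minimizer, $H_c$ is unchanged, and the failure probability changes by at most $T\iota$.
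\end{remark}

\subsection{The overhead and the convex envelope}\label{app:convex}

Suppose that $\rho(c)=1$, and recall that $f(w)=c(w,0)$.
For all $s,w\in\sS$ and $\sigma\in[0,\frac12]$,
\begin{align}\label{eq:facts}
 1+\frac{\sigma^2}s\le s\,f(w)+2w\,c(s,\sigma),\qquad \frac1w\le2f(w).
\end{align}
For $w\le s$, the first inequality follows from \eqref{eq:rho} after multiplying by $s$.
For $w>s$, we apply \eqref{eq:rho} with $w$ replaced by $s$ and use $f(s)\le c(s,\sigma)$.
The second inequality is \eqref{eq:rho} at $s=w$ and $\sigma=0$.

Markov's inequality and the monotonicity of $f$ also show that every $\sS$-valued random variable $S$ satisfies
\begin{align}\label{eq:markov}
 f\bigl(\min\{\bar s,2\E S\}\bigr)\le2\,\E f(S).
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Let $(w,s,\sigma)$ attain the maximum in \eqref{eq:rho}.
Put $\alpha:=w/s$ and $(s',\sigma'):=(1-\alpha)(w,0)+\alpha(s,\sigma)$.
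Then $\check c(s',\sigma')\le c(w,0)+\alpha c(s,\sigma)$.
Moreover $s'\le\min\{2w,s\}$ and $\sigma'=w\sigma/s$, so $c_0(s',\sigma')\ge c_0(s,\sigma)/4$.
This proves the first inequality.

For the second, we may assume $\rho(c)=1$.
Let $(S,\Sigma)$ be a finitely supported random point of the domain with mean $(s,\sigma)$, and let $w:=\min\{\bar s,2s\}$.
Convexity of $\sigma^2/s$, \eqref{eq:facts} and \eqref{eq:markov} give
\[
 s\,c_0(s,\sigma)\le\E\bigl[1+\Sigma^2/S\bigr]\le s\,f(w)+4s\,\E c(S,\Sigma)\le6s\,\E c(S,\Sigma).
\]
The infimum of $\E c(S,\Sigma)$ over such random points is $\check c(s,\sigma)$.
\end{proof}

\subsection{Convergence of the algorithm}\label{app:upper}

Throughout, $\rho(c)=1$ and $D\ge8/\eps^2$.
We first study one epoch with fixed inputs, continued for all $N$ rounds regardless of the sample cap.
Let $\E_t$ denote expectation given the first $t-1$ rounds.
These rounds determine $\theta_t$ and the round-$t$ values of $q,n,\lambda,u,a$ and $W$.
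Define
\begin{gather*}
 r_{t,g}:=R_g(\theta_t)-v,\qquad \nu_{t,g}:=\E_{z\sim P_g}\bigl[(\ell(\theta_t;z)-v)^2\bigr],\\
 G_{t,g}:=\frac1{1-\lambda_{t,g}X_{t,g}/4},\qquad h_{t,g}:=\frac{a_{t,g}}{128DW_{t,g}} .
\end{gather*}
We omit the indices $(t,g)$ when they are clear.

We have $\lambda\in[\eps/2,1]$, and $W_{t,g}$ is nondecreasing in $t$ with $W_{1,g}=w_g\ge\eps$.
The audit probabilities are therefore at most $8/(D\eps^2)\le1$.
By \eqref{eq:facts}, $n\ge1/(2w_g)$, which gives
\begin{align}\label{eq:ranges}
 a\le\frac{5w_g}{\eps},\qquad h\le\frac12,\qquad \frac a{NW}\le1,\qquad W_{N+1,g}\le\frac{6w_g}\eps .
\end{align}
Since $1/(1-\zeta)\le1+\zeta+\frac43\zeta^2$ for $|\zeta|\le\frac14$, the choice of audit probability yields
\begin{align}\label{eq:audit}
 \E_t\Bigl[\frac1G\Bigr]=1-\frac r{DW},\qquad \E_t[G]\le1+\frac{r+\lambda\nu/3}{DW}.
\end{align}

The first lemma shows that acceptance can be trusted on every instance.

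\begin{lemma}\label{lem:sound}
An accepted epoch has $w'\in\sS^m$ and $\sum_gf(w'_g)\le D$.
The probability that an epoch is accepted and violates \eqref{eq:goal} is at most $mNe^{-L}$.
\end{lemma}

\begin{proof}
Clearly $w'\in\sS^m$.
All three terms of $Z$ are nonnegative, so \eqref{eq:markov} gives $\sum_gf(w_g')\le\frac2N\sum_{t,g}f(u)\le Z/20\le D$.

By \eqref{eq:audit}, the product $\prod_{t=j}^Ne^{r/(DW)}/G$ has expectation at most one for each group $g$ and each $j\le N$.
Outside an event of probability $mNe^{-L}$, all these products are at most $e^L$.
On acceptance, expanding the recursion for $\omega_g$ gives
\[
 \frac1{mN}\prod_{t=j}^NGe^h\le\Phi_N\le e^{20}.
\]
Multiplying the two bounds and taking logarithms, we obtain for all $g$ and $j$
\[
 \sum_{t=j}^N\frac{r+a/128}{W}\le D\bigl(L+\log(mN)+20\bigr)\le2DL=\frac N{640}.
\]
Multiply this by $W_{j,g}-W_{j-1,g}\ge0$, with $W_{0,g}:=0$, and sum over $j$.
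Writing $\bar r$ and $\bar a$ for averages over $t$, we get
\[
 \bar r+\frac{\bar a}{128}\le\frac{W_{N,g}}{640}\le\frac{w_g+\bar a}{640},\qquad\text{that is,}\qquad \bar r\le\frac{w_g-4\bar a}{640}.
\]
Convexity gives $R_g(\bar\theta)-v\le\bar r$, and $w'_g\le2\bar a$.
This proves \eqref{eq:goal}.
\end{proof}

The second lemma is a pathwise regret bound for the scales.
Its additive term does not grow with the comparator $\tau$, which is what allows the variances to be unknown.
Let $I_{t,g}$ indicate that $g$ is picked for the gradient step of round $t$, and let $x_t$ be the value of $x$ in that step (zero if no group is picked).

\begin{lemma}\label{lem:scale}
For every group $g$ and every $\tau\in[1,2/\eps]$,
\[
 \sum_t\frac1W\Bigl[\frac{q}{32\lambda n}+\frac\tau2I\lambda^2x^2\Bigr]\le\frac1{w_g}+\sum_t\frac1W\Bigl[\frac{\tau q}{32n}+\frac23I\lambda x^2\Bigr].
\]
\end{lemma}

\begin{proof}
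The function $\phi(y):=1+\tau y-2\sqrt y$ is convex and nonnegative, and it is decreasing on $[0,\eps^2/4]$.
Let $\phi_t$ be its value at $y_g$ at the end of round $t$, so that $\phi_0\le1$.

The first update of round $t$ raises $y_g$ to $\lambda^2$.
By convexity, it changes $\phi$ by at most $\phi'(\lambda^2)=\tau-1/\lambda$ times the increment.
The increment is $q/(32n)$ unless it is clipped, in which case it is smaller and $\phi'(1)\ge0$.
In both cases the change is at most $(\tau-1/\lambda)q/(32n)$.

If $I=1$, multiplying $y_g$ by $1-x^2/2$ changes $\phi$ by
\[
 -\frac\tau2\lambda^2x^2+2\lambda\Bigl(1-\sqrt{1-x^2/2}\Bigr)\le-\frac\tau2\lambda^2x^2+\frac23\lambda x^2,
\]
and raising the result to $\eps^2/4$ can only decrease $\phi$.

Finally, $\phi\ge0$ and $1/W_{t,g}$ is nonincreasing in $t$, so $\sum_t(\phi_{t-1}-\phi_t)/W_{t,g}\le\phi_0/w_g\le1/w_g$.
Substituting the two bounds on the change proves the claim.
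\end{proof}

The third lemma shows that epochs at a feasible level are often accepted.

\begin{lemma}\label{lem:complete}
Suppose that $v\ge\sR^*+\eps/2$, that $\sum_gf(w_g)\le D$, and that
\begin{align}\label{eq:D}
 D\ge\max\bigl\{41H_c,\ 5120LB^2/\eps^2,\ 8/\eps^2\bigr\}.
\end{align}
Then the epoch is accepted with probability at least $1/2$.
\end{lemma}

\begin{proof}
\emph{Step 1: the model.}
For any vectors $\zeta_t$ of norm at most $\Gamma$, the updates $\theta_{t+1}=\Pi(\theta_t-\eta\zeta_t)$ satisfy
\[
 \sum_t\langle\zeta_t,\theta_t-\theta^*\rangle\le\frac{\|\theta_1-\theta^*\|_2^2}{2\eta}+\frac{\eta N\Gamma^2}2
\]
\citep{zinkevich}.
The weights $(1+\lambda x)/W$ lie in $[0,2/\eps]$, so we may take $\Gamma=2B_\nabla/\eps$.
Also $\|\theta_1-\theta^*\|_2\le B_\Theta$.
Let $x_t^*:=\ell(\theta^*;z)-v$ for the sample $z$ of the gradient step.
Convexity of the loss and \eqref{eq:D} give
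\[
 \sum_{t,g}\frac IW(1+\lambda x)(x-x^*)\le\frac{2B\sqrt N}\eps\le D .
\]
Let $\tau_g:=4(1+\sigma_g^2/s_g)$, which lies in $[4,2/\eps]$.
We bound $\lambda xx^*\le\frac{\tau_g}2\lambda^2x^2+(x^*)^2/(2\tau_g)$ and add Lemma~\ref{lem:scale} for every group.
The terms in $\lambda^2x^2$ cancel, and $\sum_g1/w_g\le2D$ by \eqref{eq:facts}.
This leaves
\begin{align}\label{eq:primal}
 \sum_{t,g}\frac1W\Bigl[I\Bigl(x+\frac{\lambda x^2}3\Bigr)+\frac q{32\lambda n}\Bigr]
 \le3D+\sum_{t,g}\frac1W\Bigl[I\Bigl(x^*+\frac{(x^*)^2}{2\tau_g}\Bigr)+\frac{\tau_gq}{32n}\Bigr].
\end{align}

\emph{Step 2: the comparator.}
Let $d_g:=v-R_g(\theta^*)\in[s_g/2,1]$ and $c_g:=c(s_g,\sigma_g)$.
Then
\[
 \E_t\Bigl[I\Bigl(x^*+\frac{(x^*)^2}{2\tau_g}\Bigr)\Bigr]=q\Bigl(-d_g+\frac{\sigma_g^2+d_g^2}{2\tau_g}\Bigr)\le q\Bigl(-d_g+\frac{s_g+d_g}8\Bigr)\le-\frac5{16}qs_g .
\]
By \eqref{eq:facts} and $n=f(w_g)+Nq$,
\[
 \frac{\tau_gq}{32n}\le\frac q{8n}\bigl(s_gf(w_g)+2w_gc_g\bigr)\le\frac{qs_g}8+\frac{Wc_g}{4N}.
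\]
Comparing the minimizer $u$ with the candidate $s_g$, and using $f(s_g)\le c_g$, gives
\[
 \frac{qu}{32W}+\frac{40f(u)}N\le\frac{qs_g}{32W}+\frac{40c_g}N .
\]
Add the last inequality, summed over $t$ and $g$, to \eqref{eq:primal} and take expectations.
The coefficient of $qs_g/W$ on the right is $-\frac5{16}+\frac18+\frac1{32}<0$.
Since $a=u+1/(\lambda n)$, we obtain
\begin{align}\label{eq:primal2}
 \E\sum_{t,g}\Bigl[\frac qW\Bigl(r+\frac{\lambda\nu}3+\frac a{32}\Bigr)+\frac{40f(u)}N\Bigr]\le3D+41H_c\le4D .
\end{align}

\emph{Step 3: the group weights.}
The updates of $\omega$ give the identity
\[
 \Phi_t=\Bigl(\Phi_{t-1}+\frac1N\Bigr)\Bigl(1+\sum_gq\,(Ge^h-1)\Bigr).
\]
Since $G\le\frac43$ and $e^h\le1+\frac32h$ for $h\in[0,\frac12]$, we have $Ge^h\le G+2h$.
Taking logarithms, and using $\Phi_{t-1}\ge1$ and \eqref{eq:audit}, yields
\[
 D\,\E\log\Phi_N\le D+\E\sum_{t,g}\frac qW\Bigl(r+\frac{\lambda\nu}3+\frac a{64}\Bigr).
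\]
Together with \eqref{eq:primal2}, this gives $\E Z\le5D$.
As $Z\ge0$, we have $\Pb(Z>20D)\le\frac14$.

\emph{Step 4: the number of samples.}
By \eqref{eq:ranges}, $a/(NW)\le2\log(W_{t+1,g}/W_{t,g})$.
Hence $\sum_ta/W\le2N\log(6/\eps)\le2NL$ for each group.
The bound $\E Z\le5D$ also gives $\E\sum_{t,g}qa/W\le320D$.
Since $1/\lambda\le na$, the expected number of audits is
\[
 \E\sum_{t,g}\frac4{D\lambda W}\le\frac4D\,\E\sum_{t,g}\bigl(f(w_g)+Nq\bigr)\frac aW\le8NL+1280N\le72NL .
\]
With probability at least $\frac34$ there are thus at most $288NL$ audits.
There are at most $N$ gradient samples, so the epoch is then not aborted.
A union bound with Step~3 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a large enough $C$, condition \eqref{eq:budget} implies \eqref{eq:D}.
If $D<8/\eps^2$, then \eqref{eq:budget} fails and the claim is trivial, so assume otherwise.
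Since $K\le L$, the method runs at most $4L^2$ epochs and draws at most $1200NL^3\le T$ samples.

By Lemma~\ref{lem:sound}, all accepted epochs satisfy \eqref{eq:goal}, except with probability at most $4L^2mNe^{-L}\le mTe^{-L}\le\delta/2$.
On this event, consider a successful test with successive tolerances $w^{(1)},\dots,w^{(K+1)}$ and output $\theta$.
By convexity and telescoping,
\[
 R_g(\theta)-v\le\frac{\sum_{k=1}^K2^k\bigl(w_g^{(k)}-2w_g^{(k+1)}\bigr)}{640\sum_{k=1}^K2^k}\le\frac{2\bar s}{640\cdot2^K}\le\frac\eps4
\]
for all $g$.
Hence $\sR(\hat\theta)\le\hat v$.
If no test succeeds, this holds because $\hat v\ge1$.

Now assume \eqref{eq:budget}, and consider a test at a level $v\ge\sR^*+\eps/2$.
Its initial tolerances satisfy $mf(\bar s)\le H_c\le D$, and Lemma~\ref{lem:sound} preserves $\sum_gf(w_g)\le D$.
By Lemma~\ref{lem:complete}, each epoch is accepted with conditional probability at least $\frac12$.
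By the Azuma--Hoeffding inequality, $4L$ epochs yield fewer than $K\le L$ acceptances with probability at most $e^{-L/2}$.

So, except with probability $Ke^{-L/2}\le\delta/2$, the lower endpoint of the bisection never exceeds $\sR^*+\eps/2$.
The final interval has length $2^{-K}\le\eps/4$, which gives $\hat v\le\sR^*+\eps$.
\end{proof}

\subsection{The third moment is the threshold}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:third}]
Let $A:=\sum_gs_g^{-2}$ and $\mu_p:=(A^{-1}\sum_g\sigma_g^ps_g^{-2})^{1/p}$.
Then $M_p=A\mu_p^2+\sum_g1/s_g$ and $\eps A\le\sum_g1/s_g$.

(a) Apply Theorem~\ref{thm:upper} to each price $c^{(b)}$ in \eqref{eq:examples} with $b=2^i\sqrt\eps$ and $0\le i\le\lceil\frac12\log_2(1/\eps)\rceil$.
Split $T$ and $\delta$ evenly among these runs, and keep the output with the smallest $\hat v$.
Each of these prices has overhead at most $4$ by Proposition~\ref{prop:convex}.
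The smallest grid point $b\ge\mu_3$ satisfies $b^2\le\eps+4\mu_3^2$, so its total price is
\[
 A(b^2+\mu_3^3/b)+\sum_g1/s_g\le5M_3 .
\]

(b) Since $\sigma_g\le1$, we have $\mu_3^2\le(\mu_p^2)^{p/3}\le\eps^{-(1-p/3)}\max\{\mu_p^2,\eps\}$.
The claim follows from $A\max\{\mu_p^2,\eps\}\le M_p$ and $\sum_g1/s_g\le M_p$.

(c) Let $c(s,\sigma):=\eps^{1-p/2}\sigma^p/s^2+2/s$.
The inequality $\mu_p^2\le\eps+\eps^{1-p/2}\mu_p^p$ gives $M_p\le H_c$ on every instance.
In \eqref{eq:rho}, take $w=\eps$, $\sigma=\frac12$ and $s=\eps^{1-p/6}$, which lies in $[\eps,\sqrt\eps]\subseteq\sS$.
The numerator is at least $1/(4s^2)$, and the denominator is at most
\[
 \frac2\eps+\frac{\eps^{2-p/2}}{s^3}+\frac{2\eps}{s^2}\le\frac5\eps .
\]
Hence $\rho(c)\ge\eps^{-(1-p/3)}/20$.
Theorem~\ref{thm:lower} applies because $c(\eps,0)/c(\bar s,0)\le1/\eps\le m$.
The number $H$ that it provides satisfies $H\ge m\,c(\bar s,0)\ge\eps^{-2}$.
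\end{proof}

\end{document}
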